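# PowerNets in Finite Precision: Sharp Trade-offs between Depth and Word Length for Deep Networks with Rectified Power Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** A PowerNet with $L$ hidden layers of rectified power units (RePU) of power $s$ represents polynomials of degree up to $s^L$ in exact arithmetic. We ask how accurate its weights have to be. PowerNets use RePUs in pairs that add up to the plain power $t^s$. For networks of this kind, of fixed depth and arbitrary size, we show that the number of bits needed for polynomials of degree $n$ is of order $(n^2/s^{L-1})^{1/(L+1)}$, up to an additive logarithmic term. So at logarithmic precision a layer multiplies the degree by about $\sqrt s$ rather than $s$, and the depth has to double. We then show that the loss comes from the pairing. When the rectifier is put to use, every polynomial of degree $s^L$, $L\ge2$, is realized on an interval with no error by $L$ hidden layers, and $\mathcal O(L\log s)$ bits suffice. We also determine the rate at which paired networks of given precision approximate multivariate smooth functions.

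## 1. Introduction

Many approximation theorems for deep neural networks are proved by emulating polynomials. With rectified linear units (ReLU) the emulation is approximate, see Yarotsky [1]. With the rectified power unit
$$\sigma_s(t)=\max\{0,t\}^s,\qquad 2\le s\in\mathbb N,$$
it can be exact, as was already used by Mhaskar [2]. Li, Tang and Yu realized polynomials of degree $n$ with $\mathcal O(n)$ nodes, first for $s=2$ [3] and then for general $s$ [4]. Their PowerNets have $\lceil\log_s n\rceil+1$ hidden layers, and a larger version needs only the minimal number $\lceil\log_s n\rceil$. A high power therefore saves depth.

The numerical cost of this saving is not understood. It is observed in [4, Remarks 1 and 4] that the formulas for large $s$ involve ill-conditioned Vandermonde matrices and heavy cancellation. ChebNets [5] remove another source of instability, the monomial basis; see [6] for a ReLU counterpart. He, Mao and Xu [7] bound the weights in a realization of minimal depth, with a bound at least exponential in the degree. These results concern particular constructions. The recent work [8] treats the growth of exact bit-lengths with depth for a fixed polynomial activation. We know of no lower bound on the precision that a large power requires.

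All the RePU realizations of polynomials in [3, 4, 5, 7] cancel the rectifier through
$$\rho_s(t):=t^s=\sigma_s(t)+(-1)^s\sigma_s(-t).\tag{1.1}$$
They are thus networks with activation $\rho_s$, which we call *power networks*. This leads to two questions. How many bits does the best power network of a given depth need? Can the rectifier help, although the target has no kinks?

We answer both. Let $B$ be the number of bits that power networks with $L$ hidden layers need to compute every normalized polynomial of degree $n\le s^L$ within $\varepsilon$. Then, with constants depending only on $L$,
$$B+\log s\ \asymp\ \beta+\log\frac s\varepsilon,\qquad \beta:=\Big(\frac{n^2}{s^{L-1}}\Big)^{1/(L+1)}.\tag{1.2}$$
At full degree $n=s^L$ this is of order $s$ bits, whatever nodes, basis or width is chosen. In contrast, for $n>s$, unpaired RePU networks of minimal depth realize the same polynomials exactly and need only $\mathcal O(\log(n/\varepsilon))$ bits.

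Several tools are borrowed. Turning a bound on conditioning into a bound in the complex plane is in the spirit of Platte, Trefethen and Kuijlaars [10]. Our constructions use the polarization identity of [4], a splitting of Chebyshev polynomials as in [5], Williamson's mixtures of truncated powers [11], composite approximation of the sign function as in [12], and local Taylor expansions as in [1].

Section 2 proves (1.2) and gives the exact RePU construction. Section 3 treats multivariate smooth functions, and Section 4 summarizes. One longer proof is placed in the appendix.

## 2. Realization of univariate polynomials in finite precision

Let $I=[-1,1]$, and let $\|\cdot\|$ be the maximum norm on $I^d$. In this section $d=1$, but the definitions and Lemmas 1, 4 and 5 hold for every $d$. The *coefficient sum* of a linear combination is the sum of the moduli of its coefficients. The Chebyshev polynomials $T_N,U_N$ have coefficient sums at most $3^N$, and $U_{-1}=0$. We often use Markov's inequality $\max_J|q'|\le 2(\deg q)^2|J|^{-1}\max_J|q|$ for an interval $J$.

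**Definition 1.** A network with $L$ hidden layers is a sequence $\Phi=((A_1,b_1),\dots,(A_{L+1},b_{L+1}))$. For an activation $\rho$, put
$$z_1=A_1x+b_1,\qquad z_{k+1}=A_{k+1}\rho(z_k)+b_{k+1},\qquad R_\rho(\Phi)(x)=z_{L+1}\in\mathbb R .$$
The entries of $z_1,\dots,z_L$ are the *pre-activations*.

**Definition 2.** For $0<u\le1$, a *$u$-perturbation* $\tilde\Phi$ of $\Phi$ multiplies each weight and bias by its own factor in $[1-u,1+u]$. We set
$$E_\rho(\Phi,f,u)=\sup_{\tilde\Phi}\|R_\rho(\tilde\Phi)-f\|.$$
A precision of $B$ bits means $u=2^{-B}$.

This is the usual backward error model. Barring overflow and underflow, a floating-point evaluation is an exact evaluation of a perturbed network [9, Chapter 3]. Every perturbation of a power network induces one of its paired form (1.1), so lower bounds for power networks apply to PowerNets.

**Definition 3.** For $\kappa\ge1$, let $\mathcal N_0(\kappa)$ be the set of affine functions, and let
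$$\mathcal N_{\ell+1}(\kappa)=\Big\{\sum_j c_jg_j^s:\ g_j\in\mathcal N_\ell(\kappa),\ \|g_j\|\le1,\ \sum_j|c_j|\le\kappa\Big\},$$
where the sums are finite. These sets are convex and symmetric, and they contain the constant $1$.

### 2.1 Basic properties of perturbed networks

The first two lemmas show that precision and the cancellation $\kappa$ control each other.

**Lemma 1.** *Let $\Phi$ have $\ell$ hidden layers and activation $\rho_s$ or $\sigma_s$. Suppose the rows of $(A_k,b_k)$ have $\ell^1$ norm at most $\kappa_k$, where $\kappa_k\ge1$, and put $\Pi_k=\prod_{i\le k}(20s\kappa_i)$. Suppose all pre-activations at a point $x\in I^d$ have modulus at most $1+1/s$. If $u\le1/\Pi_{\ell+1}$, then a $u$-perturbation changes the output at $x$ by at most $\Pi_{\ell+1}u$.*

*Proof.* Let $e_k$ be the largest change in $z_k$, so that $e_1\le\kappa_1u$. On $|t|\le1+2/s$ the activation is bounded by $8$ and is $8s$-Lipschitz. Hence $se_k\le1$ implies
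$$e_{k+1}\le8\kappa_{k+1}(se_k+u).\tag{2.1}$$
By induction, $se_k\le\Pi_ku\le1$. ∎

In particular, Lemma 1 applies to every function in $\mathcal N_\ell(\kappa)$, with $\kappa_k=\kappa$.

**Lemma 2.** *Let $\Phi$ be a power network of any size with $L$ hidden layers. If all its $u$-perturbations are bounded by $2$ on $I$, then*
$$R_{\rho_s}(\Phi)\in\mathcal N_L(\kappa),\qquad\kappa=20(L+1)s^L/u .$$

*Proof.* Let $\Xi=\{\cos(j\pi/(4s^L)):0\le j\le4s^L\}$, so $|\Xi|\le5s^L$. By Bernstein's inequality for trigonometric polynomials, $\|q\|\le2\max_\Xi|q|$ whenever $\deg q\le s^L$.

For $x\in\Xi$ and $1\le k\le L+2$, define a perturbation $\Phi^{x,k}$ as follows. The affine maps with index below $k$ are unchanged. The remaining ones are treated in increasing order. Suppose a node receives the values $h_j$ at $x$ from the layers already treated. Choose its factors $1\pm u$ so that its value has modulus
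$$\Big|\sum_ja_{ij}h_j+b_i\Big|+u\Big(\sum_j|a_{ij}h_j|+|b_i|\Big).$$
Let $z_i^{x,k}$ be the value of node $i$ at $x$, before activation, in $\Phi^{x,k}$. For a node $i$ in layer $\ell\le L+1$, put
$$M_i=\max\{|z_i^{x,k}|:\ x\in\Xi,\ k\le\ell+1\}.$$
The choice $k=\ell+1$ gives the unperturbed function $z_i$. Hence $\|z_i\|^s\le2M_i^s$ for hidden nodes. At the output node, $M_i\le2$.

Now let $i$ lie in layer $\ell+1\ge2$. For every $x\in\Xi$ and $k\le\ell+1$,
$$u\Big(\sum_j|a_{ij}||z_j^{x,k}|^s+|b_i|\Big)\le M_i .$$
Each $M_j$ in layer $\ell$ is attained at one of these pairs $(x,k)$. Summing over the pairs gives
$$\sum_j|a_{ij}|M_j^s+|b_i|\le5(L+1)s^LM_i/u.\tag{2.2}$$
For hidden nodes put $g_j=z_j/(2^{1/s}M_j)$, or $g_j=0$ if $M_j=0$. Then $\|g_j\|\le1$ and $z_i=b_i+\sum_j2a_{ij}M_j^sg_j^s$. The claim follows from (2.2) by induction on the layer. ∎

The next lemma is a Bernstein inequality for power networks. The factor $\sqrt s$ appears because the modulus of a real analytic function has no first-order growth away from the real axis where the function is nonzero.

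**Lemma 3.** *Let $L\ge1$, $\lambda\ge1$, $f\in\mathcal N_L(e^\lambda)$ and $\|f\|\le1$. Then*
$$|f'(x)|\le10\,\omega_L\quad\text{for }|x|\le\tfrac25,\qquad\text{where }\ \omega_\ell:=\lambda\big(6\sqrt{\lambda s}\big)^{\ell-1}.$$

*Proof.* If $\lambda>s$, this follows from the classical Bernstein inequality, since $\deg f\le s^L\le\omega_L$. So let $\lambda\le s$.

For $g\in\mathcal N_\ell(e^\lambda)$ with $\ell\ge1$ and $\|g\|\le1$, put $G(\theta)=g(\frac12\cos\theta)$. This function is entire and periodic. On $\mathbb R$ it is real and bounded by $1$. We claim that
$$|G(\theta)|\le e\qquad\text{for }|\operatorname{Im}\theta|\le1/\omega_\ell.\tag{2.3}$$

1) Let $\ell=1$. A real affine function of norm at most $1$ is bounded by $1$ on the complex unit disc. Also $|\frac12\cos\theta|\le1$ for $|\operatorname{Im}\theta|\le1$. So $|G|\le e^\lambda$ on this strip. The three-lines theorem gives $|G|\le e^{\lambda|\operatorname{Im}\theta|}$ there, which implies (2.3).

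2) Suppose $G$ satisfies (2.3), and fix $\theta\in\mathbb R$. The function $H(y)=G(\theta+iy)G(\theta-iy)$ is entire and even. It is bounded by $e^2$ on the disc $|y|\le1/\omega_\ell$, and $0\le H(0)\le1$. By the Schwarz lemma, $|H(y)-H(0)|\le10\omega_\ell^2|y|^2$ on this disc. For real $y$ we have $H(y)=|G(\theta+iy)|^2$, so
$$|G(\theta+iy)|\le\exp(5\omega_\ell^2y^2),\qquad|y|\le1/\omega_\ell .$$
Thus $|G|^s\le e^{5\lambda}$ on the strip of half-width $y_0=\sqrt{\lambda/s}/\omega_\ell$. A function of the next layer is therefore bounded by $e^{6\lambda}$ on that strip. If its norm is at most $1$, the three-lines theorem bounds it by $e$ on the strip of half-width $y_0/(6\lambda)=1/\omega_{\ell+1}$. This proves (2.3).

3) For $g=f$, Cauchy's estimate gives $|G'|\le e\,\omega_L$ on $\mathbb R$. It remains to note that $|\frac12\sin\theta|\ge\frac3{10}$ when $|\frac12\cos\theta|\le\frac25$. ∎

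### 2.2 A lower bound for power networks

**Theorem 1.** *Let $\Phi$ be a power network of any size with $L\ge1$ hidden layers, and let $n\ge1$. If $E_{\rho_s}(\Phi,T_n,u)\le\frac14$, then*
$$\log\frac1u\ \ge\ \frac1{64}\Big(\frac{n^2}{s^{L-1}}\Big)^{1/(L+1)}-\log\big(20(L+1)s^L\big).$$

*Proof.* Let $f=R_{\rho_s}(\Phi)$ and $\lambda=\log\kappa$, with $\kappa$ as in Lemma 2. We must show $\beta\le64\lambda$. This is clear for $n\le3$.

For $n\ge4$, the values of $T_n$ at $0$ and at $\sin\frac\pi{2n}<\frac25$ differ by $1$. So $|f'|\ge n/\pi$ at some point between them. Lemmas 2 and 3, the latter applied to $f/2$, give
$$n\le20\pi\,\omega_L\le8^{L+1}\lambda^{(L+1)/2}s^{(L-1)/2}.$$
This is the required inequality. ∎

### 2.3 Optimal realizations of polynomials by power networks

We first build networks of exponentials, which are easier to multiply, and then convert them to power networks. The parameters are integers $1\le\lambda\le\mu$ such that
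$$\Gamma:=\mu^2/\lambda\le e^\lambda .$$
Note that $\lambda\le\mu\le\Gamma$. Eventually $\lambda$ will be comparable to the number of bits, $\Gamma$ will be comparable to $s$, and $\mu$ will be the gain in degree per layer.

A *family* consists of one set of functions on $I^d$ for each pair $(\lambda,\mu)$. All constants, including those in $\mathcal O(\cdot)$, are uniform in $(\lambda,\mu)$ and in the members of the family.

**Definition 4.** A family has *level $0$* if its members are affine. It has *level $\ell+1$* if the following holds for every $K\ge1$. There are $C\ge1$ and a level $\ell$ family of functions with values in $[0,1]$ such that each member is within $e^{-K\lambda}$ of a finite sum
$$\sum_jc_je^{-C\Gamma g_j},\qquad\sum_j|c_j|\le e^{C\lambda},\tag{2.4}$$
with all $g_j$ in that level $\ell$ family.

For $\ell\ge1$, a family has level $\ell$ as soon as, for each $K$, it is within $e^{-K\lambda}$ of some family of level $\ell$.

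**Lemma 4.**

(i) *Bounded constants have every level. Level $\ell$ is preserved by finite unions of families and by linear combinations with coefficient sum $e^{\mathcal O(\lambda)}$. For $\ell\ge1$ it is also preserved by products of $\mathcal O(1)$ factors.*

(ii) *Let $g_a$ have level $\ell$, satisfy $0\le g_a\le\mathcal O(1)$, and depend continuously on $a$ in a compact set. If $\nu$ is a signed measure of total variation $e^{\mathcal O(\lambda)}$, then $\int e^{-\Gamma g_a}d\nu(a)$ has level $\ell+1$.*

(iii) *If $g$ has level $\ell$ and $\|g\|\le1$, then the powers $g^i$, $0\le i\le\mathcal O(\lambda)$, have level $\ell+1$.*

*Proof.* (i) Use induction on $\ell$. Constants arise from $g_j=0$, and linear combinations are handled by increasing $K$. For unions, note that $C$ can be increased by scaling the $g_j$. For products, note that a function of level $\ell\ge1$ is bounded by $e^{\mathcal O(\lambda)}$, so the approximations (2.4) may be multiplied. Then use $e^{-C\Gamma g}e^{-C\Gamma g'}=e^{-2C\Gamma(g+g')/2}$.

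(ii) Take Riemann sums.

(iii) Put $w=e^{-(1+g)/4}$, so $0\le1-w\le\frac25$. Then $g^i=\Psi(1-w)$, where $\Psi(\zeta)=(-1-4\log(1-\zeta))^i$ is bounded by $8^i$ on $|\zeta|\le\frac45$. The Taylor polynomial of $\Psi$ of degree $D$ has error at most $8^i2^{-D}$ at $\zeta=1-w$. For each $K$, this is below $e^{-K\lambda}$ for some $D=\mathcal O(\lambda)$. The result is a combination of $1,w,\dots,w^D$ with coefficient sum $e^{\mathcal O(\lambda)}$. Since $D=\mathcal O(\Gamma)$, it has the form (2.4). ∎

**Lemma 5.** *Given a family of level $\ell$ and $K\ge1$, there is $C$ with the following property. Whenever $C\Gamma\le s\le e^\lambda$, every member is within $e^{-K\lambda}$ of $\mathcal N_\ell(e^{C\lambda})$.*

*Proof.* Level $0$ is trivial. For level $\ell+1$, start from (2.4) with accuracy $e^{-(K+1)\lambda}$ and constant $C_1$. Put $\gamma=C_1\Gamma$ and require $C\ge8C_1$, so that $\gamma\le s/8$. For $0\le g\le1$,
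$$e^{-\gamma g}=\int_{\gamma g}^\infty\Big(1-\frac{\gamma g}t\Big)^s\,\frac{t^se^{-t}}{s!}\,dt .$$
The range $t<\gamma$ contributes at most $\gamma^{s+1}/(s+1)!\le e^{-s}$. Hence $e^{-\gamma g}$ is within $2e^{-s}$ of a finite combination of the functions $(1-ag)^s$, $0\le a\le1$, with coefficient sum at most $1$.

By induction, $g$ is within $\eta=e^{-(K+C_1+4)\lambda}$ of some $\tilde g\in\mathcal N_\ell(e^{C_2\lambda})$. The function $(1-a\tilde g)/(1+\eta)$ has norm at most $1$ and lies in $\mathcal N_\ell(e^{C_2\lambda}+1)$. It is within $2\eta$ of $1-ag$. After this substitution, the total error is at most
$$e^{-(K+1)\lambda}+e^{C_1\lambda}(2e^{-s}+2s\eta).$$
Since $C\lambda\le s\le e^\lambda$, this is at most $e^{-K\lambda}$ when $C$ is large. ∎

The next lemma multiplies the frequency by $\mu$ in one layer. It needs a cosine and a rough approximation of the corresponding sine.

**Lemma 6.** *Let $X,Y$ have level $\ell\ge1$, with $\|X\|\le1$ and*
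$$|Y|\le\sqrt{1-X^2}\le|Y|+\mathcal O(\lambda/\mu).$$
*Then the functions $U_q(X)$, $0\le q\le\mu$, have level $\ell+1$.*

*Proof.* 1) Put $\delta=\lambda/\mu$ and $Z(x)=\big(X,\,Y,\,(1-X^2-Y^2)/\delta\big)$. The three components have level $\ell$ and are $\mathcal O(1)$. For $\zeta\in\mathbb C^3$ define
$$P(\zeta)=\sum_{j=0}^q(\zeta_1+iw)^j(\zeta_1-iw)^{q-j},\qquad w^2=\zeta_2^2+\delta\zeta_3 .$$
The sum is even in $w$, so $P$ is a real polynomial. Moreover $P(Z(x))=U_q(X(x))$.

2) Let $t=|\zeta-Z(x)|$ and $w_0=\sqrt{1-X(x)^2}$, and choose $\operatorname{Re}w\ge0$. Then
$$|w^2-w_0^2|\le2w_0t+t^2+\delta t,\qquad|w+w_0|\ge\max\{w_0,|w-w_0|\}.$$
If $w\ne w_0$, it follows that $|w-w_0|\le2t+t(t+\delta)/|w-w_0|$. Hence $|w-w_0|\le3t+\delta$. Therefore $|\zeta_1\pm iw|\le1+4t+\delta$, and
$$|P(\zeta)|\le(\mu+1)\exp\big(\lambda+4\mu\operatorname{dist}(\zeta,Z(I))\big).\tag{2.5}$$

3) Let $\xi,\xi'$ be independent centered Gaussian vectors in $\mathbb R^3$ with covariance $(2\Gamma)^{-1}\mathrm{Id}$. Every nonconstant monomial in $\xi'+i\xi$ has mean zero. So $P(Z)=\mathbb E\,P(Z+\xi'+i\xi)$, that is,
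$$P(Z)=\Big(\frac\Gamma\pi\Big)^{3/2}\int_{\mathbb R^3}e^{-\Gamma|Z-a|^2}\tilde P(a)\,da,\qquad\tilde P(a)=\mathbb E\,P(a+i\xi)\in\mathbb R .$$
Write $t(a)=\operatorname{dist}(a,Z(I))$. Since $\mu^2=\lambda\Gamma$, we have $\mathbb E\,e^{4\mu|\xi|}\le8e^{12\lambda}$ and $4\mu t\le8\lambda+\Gamma t^2/2$. With (2.5), this gives
$$U_q(X)=\int_{\mathbb R^3}e^{-\Gamma g_a}\,d\nu(a),\qquad g_a=|Z-a|^2-t(a)^2\ge0,$$
where $\nu$ has a density of modulus at most $e^{\mathcal O(\lambda)-\Gamma t(a)^2/2}$.

The set $Z(I)$ is uniformly bounded and $\Gamma\ge\lambda$. So for each $K$, the total variation of $\nu$ outside a ball of fixed radius is at most $e^{-K\lambda}$. Inside that ball, $g_a$ is $\mathcal O(1)$ and has level $\ell$. Lemma 4(ii) completes the proof. ∎

With $x=\cos\theta$, the sine has square-root singularities at $x=\pm1$. Its approximation must therefore be sharpened near the endpoints in every layer. The following function does this.

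**Lemma 7.** *There is a function $h(t)=\int_0^\Gamma e^{-\gamma t}d\nu(\gamma)$, where $\nu$ has total variation $e^{\mathcal O(\lambda)}$, such that $F(r)=r\,h(r^2)$ satisfies*
$$1\le\frac1{F(r)}\le1+\frac{21}{\mu r},\qquad0<r\le1 .$$

*Proof.* Let
$$Q(w)=\frac{w\,(1-T_\lambda(w))}{\lambda^2(1-w)},\qquad k(v)=Q\big(e^{-\Gamma v^2/\lambda}\big).$$
The polynomial $Q$ has degree $\lambda$ and $\|Q\|\le1$, so its coefficient sum is $e^{\mathcal O(\lambda)}$. From $e^a-1\ge a$ we get $0\le k(v)\le\min\{1,2(\mu v)^{-2}\}$.

For $0<v\le1/\mu$, write $e^{-\Gamma v^2/\lambda}=\cos\varphi$. Then $\cos\varphi\ge1/e$ and $2\sin^2(\varphi/2)\le\lambda^{-2}$, so $\lambda\varphi\le\pi$. Hence
$$k(v)=\cos\varphi\,\Big(\frac{\sin(\lambda\varphi/2)}{\lambda\sin(\varphi/2)}\Big)^2\ge\frac4{e\pi^2}>\frac17 .$$

Put $F(r)=\int_0^rk\big/\int_0^1k$. Since $\int_0^rk=r\int_0^1k(vr)\,dv$ and $\int_0^1k\ge1/(7\mu)$, the function $F$ has the stated form. Finally, $1/F(r)-1=\int_r^1k\big/\int_0^rk$. This is at most $14/(\mu r)$ for $r\ge1/\mu$, and at most $(3/\mu)/(r/7)$ for $r\le1/\mu$. ∎

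**Proposition 1.** *For $L,d\ge1$ there is $C_0\ge1$ with the following property. Let $\lambda$ be an integer with $\log s\le\lambda\le s/C_0$. Then every product $T_{N_1}(x_1)\cdots T_{N_d}(x_d)$ with*
$$N_i\le\lambda\Big(\frac{\lambda s}{4C_0}\Big)^{(L-1)/2}\tag{2.6}$$
*is within $e^{-\lambda}$ of $\mathcal N_L(e^{C_0\lambda})$.*

*Proof.* Put $n_\ell=\lambda\mu^{\ell-1}$ and $x=\cos\theta$ with $0\le\theta\le\pi$. For each $\ell\ge1$ we construct $r_\ell:I\to[0,1]$ such that
$$r_\ell^2,\qquad\cos N\theta,\qquad r_\ell\sin N\theta\qquad(0\le N\le n_\ell)\tag{2.7}$$
have level $\ell$, and
$$\frac1{r_\ell}-1=\mathcal O\Big(\frac1\mu+\frac1{\mu^\ell\sin\theta}\Big),\qquad0<\theta<\pi.\tag{2.8}$$

1) Take
$$r_1=F\big(\sin\tfrac\theta2\big)F\big(\cos\tfrac\theta2\big)=\tfrac12\sin\theta\;h\big(\tfrac{1-x}2\big)h\big(\tfrac{1+x}2\big).$$
Lemma 7 gives (2.8). The functions $\sin^2\theta$, $\cos N\theta$ and $\sin\theta\sin N\theta$ are polynomials in $x$ of degree at most $\lambda+1$ with coefficient sum $e^{\mathcal O(\lambda)}$. So the functions (2.7) have level $1$ by Lemma 4.

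2) Given $r_\ell$, put $r_{\ell+1}=F(r_\ell)=r_\ell\,h(r_\ell^2)$. Then $1/r_{\ell+1}-1\le21/(\mu r_\ell)$, which gives (2.8) for $\ell+1$.

Let $k=n_\ell$, $X=\cos k\theta$ and $Y=r_\ell\sin k\theta$. Since $|\sin k\theta|\le\min\{1,k\sin\theta\}$, (2.8) gives
$$0\le\sqrt{1-X^2}-|Y|=\mathcal O(1/\mu+k/\mu^\ell)=\mathcal O(\lambda/\mu).$$
By Lemma 6, $U_q(X)$ has level $\ell+1$ for $q\le\mu$. By Lemma 4, so do $h(r_\ell^2)$ and all the level $\ell$ functions in (2.7).

Write $N\le n_{\ell+1}$ as $N=qk+j$ with $0\le q<\mu$ and $0\le j\le k$. Then
$$\cos N\theta=U_q(X)\cos j\theta-U_{q-1}(X)\cos(k-j)\theta,\tag{2.9}$$
$$r_{\ell+1}\sin N\theta=h(r_\ell^2)\big[U_q(X)\,r_\ell\sin j\theta+U_{q-1}(X)\,r_\ell\sin(k-j)\theta\big],$$
and $r_{\ell+1}^2=r_\ell^2\,h(r_\ell^2)^2$. All three have level $\ell+1$ by Lemma 4(i).

3) By Lemma 4(i), the products of Chebyshev polynomials with all $N_i\le n_L$ have level $L$. Let $C_0\ge1$ be their constant in Lemma 5 for $K=1$. Choose $\mu=\lfloor\sqrt{\lambda s/C_0}\rfloor$. Then $\mu\ge\lambda$ and $C_0\Gamma\le s\le e^\lambda$, and $n_L$ is at least the right side of (2.6). ∎

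**Theorem 2.** *Let $L\ge1$, $1\le n\le s^L$ and $0<\varepsilon\le\frac14$, and let $\beta$ be as in (1.2). For every polynomial $p$ of degree at most $n$ with $\|p\|\le1$, there is a power network $\Phi$ with $L$ hidden layers and at most $L(s^L+1)^L$ nodes such that*
$$E_{\rho_s}(\Phi,p,u)\le\varepsilon\qquad\text{whenever}\qquad\log\frac1u\ge C_L\Big(\beta+\log\frac s\varepsilon\Big).$$
*Here $C_L$ depends only on $L$.*

*Proof.* Let $C_0$ be the constant of Proposition 1 for $d=1$, and put
$$\lambda=\big\lceil(4C_0+L+3)(\beta+\log(s/\varepsilon))\big\rceil .$$
The Chebyshev expansion of $p$ has coefficient sum at most $4s^L$. We show that $p$ is within $\varepsilon/2$ of $\mathcal N_L(e^{C\lambda})$, with $C$ depending only on $L$.

1) Suppose $\lambda\le s/C_0$. The right side of (2.6) is at least $n$, because $\lambda\ge4C_0\beta$. Proposition 1 applies, and the error is at most $4s^Le^{-\lambda}\le\varepsilon/2$.

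2) Suppose $\lambda>s/C_0$. It is enough to prove that
$$T_N\in\mathcal N_\ell(9^s)\qquad\text{for }N\le s^\ell.\tag{2.10}$$
This is clear for $\ell=0$. For the next layer, use (2.9) with $k=s^\ell$ and $q<s$. It writes $T_N$ as a combination, with coefficient sum at most $3^s$, of products of $s$ factors taken from $T_0,\dots,T_k$. To each product apply the polarization identity [4, Lemma 3] in the form
$$y_1\cdots y_s=\frac{s^s}{2^ss!}\sum_{\tau\in\{\pm1\}^s}\tau_1\cdots\tau_s\Big(\frac1s\sum_i\tau_iy_i\Big)^s .$$
Its coefficient sum is $s^s/s!\le e^s$, which proves (2.10).

3) Lemma 1 now gives the error bound. For the size, note that every sum in Definition 3 involves only polynomials of degree at most $s^L$. If its terms are linearly dependent, one of them can be eliminated without increasing the coefficient sum. So $s^L+1$ terms suffice in each sum. ∎

**Corollary 1.** *Let $L,n,\varepsilon$ be as in Theorem 2. Let $B$ be the least positive integer such that every such $p$ has a power network $\Phi$ with $L$ hidden layers and $E_{\rho_s}(\Phi,p,2^{-B})\le\varepsilon$. Then (1.2) holds.*

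*Proof.* Scaling the output layer of a network for $T_n$ by $1\pm2^{-B}$ shows that $\varepsilon\ge\frac34\,2^{-B}$. Combine this with Theorems 1 and 2. ∎

**Remark 1.** Fix $L$, $\varepsilon$ and $0<\alpha\le L$. Let $n=\lfloor s^\alpha\rfloor$ and $s\to\infty$. If $L\ge2\alpha+1$, then $\mathcal O(\log s)$ bits suffice. Otherwise the number of bits is of exact order $s^{(2\alpha+1-L)/(L+1)}$. In particular, for integer $\alpha$ the PowerNets of [4, Theorem 2] have $L=\alpha+1$. Every paired construction of that depth needs at least a constant times $s^{\alpha/(\alpha+2)}$ bits.

### 2.4 Stable realizations of polynomials by RePU networks with no error

A rectified unit can be switched off. This allows a different, well-conditioned formula on each short interval. The difficulty is to switch between formulas with no error and no extra layer, since at degree $s^L$ every layer is needed to raise the degree.

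In this subsection and in the appendix, the constants in $\mathcal O(\cdot)$ are absolute. We call a function $f$ *$\ell$-stable* if it is realized exactly on $I$ by a $\sigma_s$ network $\Phi$ with $\ell$ hidden layers and $s^{\mathcal O(L)}$ nodes, and
$$E_{\sigma_s}(\Phi,f,u)\le s^{\mathcal O(L)}u\qquad\text{for }u\le s^{-\mathcal O(L)}.$$
Placing networks side by side shows that a combination of $s^{\mathcal O(L)}$ such functions with coefficient sum $s^{\mathcal O(L)}$ is again $\ell$-stable.

We start with a version of [4, Lemma 1] that is well conditioned near the origin.

**Lemma 8.** *Let $s\ge3$. There are $\gamma_0,\dots,\gamma_s\in[-s^2,s^2]$ and coefficients of modulus at most $1$ such that*
$$v^i=\sum_{\nu=0}^sc_{i\nu}(1+\gamma_\nu v)^s,\qquad0\le i\le s,\tag{2.11}$$
$$XYZ=\sum_{\nu\in\{0,\dots,s\}^3}c_\nu(1+\gamma_{\nu_1}X+\gamma_{\nu_2}Y+\gamma_{\nu_3}Z)^s.\tag{2.12}$$

*Proof.* Choose the nodes to maximize the modulus of their Vandermonde determinant. Their Lagrange polynomials $l_\nu$ are then bounded by $1$ on $[-s^2,s^2]$. By Markov's inequality, so are all their derivatives. Comparing coefficients of $\gamma^i$ in
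$$(1+\gamma v)^s=\sum_\nu l_\nu(\gamma)(1+\gamma_\nu v)^s$$
gives (2.11). For (2.12), interpolate $(1+\gamma X+\gamma'Y+\gamma''Z)^s$ in all three parameters and compare coefficients of $\gamma\gamma'\gamma''$. ∎

The next lemma says that the inputs of the last hidden layer may be treated as given, however ill-conditioned their global formulas are.

**Lemma 9.** *Let $s\ge3$, $2\le\ell\le L$ and $\Delta\ge s^{-\mathcal O(L)}$. Let $J\subset[-2,2]$ be a closed interval of length at least $\Delta$. Let $z_1,\dots,z_M$ be functions on $J$ with $|z_i|\le1+1/s$, each of one of the following kinds:*

- *a polynomial of degree at most $s^{\ell-1}$;*
- *if $\ell=2$, a $C^{s-1}$ spline of degree at most $s$ whose knots cut $J$ into pieces of length at least $\Delta$.*

*Suppose $M+\sum_i|c_i|\le s^{\mathcal O(L)}$, and*
$$\sum_ic_i\,\sigma_s(z_i(x)-y)=0\tag{2.13}$$
*for all $y\ge0$ and all $x\in J$ within $\Delta$ of an endpoint of $J$. Then the function equal to $\sum_ic_i\sigma_s(z_i)$ on $J$ and to $0$ elsewhere is $\ell$-stable.*

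The proof is given in the appendix.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $s\ge2$ and $L\ge2$, and let $p$ be a polynomial of degree at most $s^L$ with $\|p\|\le1$. Then there is a $\sigma_s$ network $\Phi$ with $L$ hidden layers and at most $s^{CL}$ nodes such that*
$$R_{\sigma_s}(\Phi)=p\ \text{ on }I,\qquad E_{\sigma_s}(\Phi,p,u)\le s^{CL}u\ \text{ for }u\le s^{-CL}.$$

*Proof.* For $s=2$, the construction behind (2.10) has $\mathcal O(1)$ terms in each sum. By (1.1) and Lemma 1, each $T_N$ with $N\le s^L$ is $L$-stable, and hence so is $p$.

Now let $s\ge3$ and $n=s^L$. We split $p$ into a Hermite spline of low degree and a remainder that vanishes to order $s$ at the mesh points.

1) *The splitting.* Put $\eta=1/(8s^3)$, $h=\eta/(4n^2)$, $\Delta=h/s$ and $x_j=-1+jh$. Note that $2/h$ is an integer. Fix $x_j\in I$ and use the variable $v=4n^2(x-x_j)$, so that $x_{j\pm1}$ correspond to $v=\pm\eta$.

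For a Laurent series $q=\sum q_kv^k$, let $|q|_*=\sum|q_k|2^k$. This norm is submultiplicative, and Markov's inequality gives $|p|_*\le2$. Divide with remainder:
$$p=H_j^\pm+\big(v(\eta\mp v)\big)^sq_j^\pm,\qquad\deg H_j^\pm<2s,\quad\deg q_j^\pm\le n-2s .$$
The divisor has norm $4^s(1+\eta/2)^s\le2\cdot4^s$. Its reciprocal, expanded at infinity, has norm $4^{-s}(1-\eta/2)^{-s}\le2\cdot4^{-s}$. The quotient is the polynomial part of $p$ times this reciprocal. Hence
$$|q_j^\pm|_*\le4^{1-s},\qquad|H_j^\pm|_*\le10 .$$

The polynomial $H_j^\pm$ is the Hermite interpolant matching the derivatives of $p$ of order below $s$ at $x_j$ and $x_{j\pm1}$. These interpolants form a $C^{s-1}$ spline $H$. On $[x_{j-1},x_{j+1}]$,
$$H=H_j^-+\sigma_s(v)S_j,\qquad S_j=(H_j^+-H_j^-)/v^s,\tag{2.14}$$
where $S_j$ is a polynomial with $\deg S_j<s$ and $|S_j|_*\le20$.

2) *The remainder $p-H$ is $L$-stable.* Expand $q_j^+$ in powers of $w=v+2\eta$. The coefficient sum is at most $|q_j^+|_*\le1$. So it suffices to treat the function equal to $(v(\eta-v))^sw^k$ on $0\le v\le\eta$ and to zero elsewhere, for $k\le n-2s$.

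Write $k=as+i$ with $0\le a\le s^{L-1}-3$ and $0\le i\le s$. By (2.11),
$$\big(v(\eta-v)\big)^sw^k=\sum_\nu c_{i\nu}z_\nu^s,\qquad z_\nu=v(\eta-v)\,w^a(1+\gamma_\nu w).$$
Each $z_\nu$ has degree at most $s^{L-1}$.

On $J=\{-\eta\le v\le2\eta\}$ we have $0<w\le s^{-3}$. So $|z_\nu|\le1$ there, and $z_\nu$ has the sign of $v(\eta-v)$. Our function therefore equals $\sum_\nu c_{i\nu}\sigma_s(z_\nu)$ on $J$. Condition (2.13) holds because all $z_\nu\le0$ near the ends of $J$. Lemma 9 applies with $\ell=L$.

3) *The spline $H$ is $2$-stable.* Let $\Theta_j$ be the normalized primitive of the B-spline of degree $s-1$ with $s+1$ equally spaced knots on $[x_{j-1},x_j]$. It rises from $0$ to $1$ on this interval. Put $\chi_j=\Theta_j-\Theta_{j+1}$. Then $\chi_j$ is a $C^{s-1}$ spline of degree $s$, with values in $[0,1]$ and support $[x_{j-1},x_{j+1}]$. Moreover $\sum_{x_j\in I}\chi_j=1$ on $I$.

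By (2.14), $\chi_jH$ is a combination of $\mathcal O(s)$ products $XYZ$, with coefficient sum $\mathcal O(\eta^{-3})$, where
$$X=\eta\chi_j,\qquad Y,Z\in\{\eta,\,v,\,v^2,\dots,v^s,\,\sigma_s(v)\}.$$
On $J=\{|v|\le2\eta\}$, the splines $z_\nu^\pm=1\pm\gamma_{\nu_1}X+\gamma_{\nu_2}Y+\gamma_{\nu_3}Z$ take values in $[1-1/s,1+1/s]$. By (2.12),
$$XYZ=\tfrac12\sum_\nu c_\nu\big(\sigma_s(z_\nu^+)-\sigma_s(z_\nu^-)\big)\qquad\text{on }J .$$
Near the ends of $J$ we have $X=0$, so $z_\nu^+=z_\nu^-$ and (2.13) holds. Lemma 9 applies with $\ell=2$.

4) *Matching the depths.* We have $\|H\|\le10$. Pass $H/(10s^3)$ through $L-2$ layers that realize the identity by (2.11), and scale back at the output. The new pre-activations lie in $[1-1/s,1+1/s]$. By (2.1), each new layer multiplies the error bound by $s^{\mathcal O(1)}$. So $H$ is $L$-stable, and so is $p=H+(p-H)$. ∎

**Remark 2.** For degree $n>s$, take the minimal depth $L=\lceil\log_sn\rceil$. Then $s^L<n^2$. So the size is polynomial in $n$, and $\mathcal O(\log(n/\varepsilon))$ bits give accuracy $\varepsilon$, uniformly in $s$. Some intermediate values are as large as $\exp(n^{\mathcal O(1)})$, which an exponent field of $\mathcal O(\log n)$ bits can hold.

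**Remark 3.** The assumption $L\ge2$ is necessary. Suppose a $\sigma_s$ network with one hidden layer equals $T_n$ on $I$ and has $E_{\sigma_s}\le\frac14$. Perturbing the output layer shows that, at each point, the moduli of its terms add up to at most $1/(4u)$. The terms with a given kink in $(-1,1)$ must add up to a multiple of a pure $s$-th power. Every such power attains its norm at $\pm1$. Hence $T_n\in\mathcal N_1(1/(2u))$. Evaluating at the imaginary unit gives $2^{n-1}\le|T_n(i)|\le1/(2u)$, so at least $n$ bits are needed.

## 3. Approximation of multivariate smooth functions

Let $W^m$, $m\ge1$, be the set of functions in $C^m(I^d)$ whose derivatives of order at most $m$ are bounded by $1$. In exact arithmetic, power networks with $L$ hidden layers approximate $W^m$ at the rate $s^{-Lm}$, see [7]. At finite precision the rate is as follows.

**Theorem 4.** *Fix $L,d,m\ge1$. There is $C$ such that, for $C\log s\le B\le s$,*
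$$\sup_{f\in W^m}\ \inf_\Phi\ E_{\rho_s}(\Phi,f,2^{-B})\ \asymp\ \Big(B\,(Bs)^{(L-1)/2}\Big)^{-m}.$$
*The infimum is over all power networks with $L$ hidden layers, and all constants depend only on $L,d,m$.*

*Proof.* 1) For the upper bound, take $\lambda=\lfloor B/A\rfloor$, where the constant $A\ge C_0$ is fixed below. Once $A$ is fixed, choose $C$ so that $\lambda\ge L(d+m)\log s$. Let $n\le s^L$ be the integer part of the right side of (2.6). Since $s\ge C_0\lambda$, we have $n+1\asymp B(Bs)^{(L-1)/2}$.

By Jackson's theorem, $f$ is within $\mathcal O((n+1)^{-m})$ of a polynomial of degree at most $n$ in each variable. Its Chebyshev coefficient sum is $\mathcal O(s^{Ld})$. By Proposition 1, this polynomial is within $\mathcal O(s^{Ld}e^{-\lambda})=\mathcal O(s^{-Lm})$ of $\mathcal N_L(e^{C'\lambda})$. By Lemma 1, the perturbation adds at most $e^{C''\lambda}2^{-B}$. The constants $C'$ and $C''$ do not depend on $A$. So for large $A$ the last term is at most $e^{-\lambda}\le s^{-Lm}$.

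2) For the lower bound, put $\lambda=\log(20(L+1)s^L2^B)=\mathcal O(B)$ and $n=\lceil61\,\omega_L\rceil$. The function $f=n^{-m}\cos(nx_1)$ lies in $W^m$. Suppose some $\Phi$ has $E_{\rho_s}(\Phi,f,2^{-B})\le n^{-m}/4$.

Multiply its output layer by $n^m$ and set $x_2=\dots=x_d=0$. We obtain a univariate network all of whose perturbations are within $\frac14$ of $\cos nx$. Its derivative exceeds $n/3$ in modulus somewhere on $[0,\pi/n]$. Lemmas 2 and 3 then give $n\le60\,\omega_L$, a contradiction. Since $n=\mathcal O(B(Bs)^{(L-1)/2})$, the lower bound follows. ∎

## 4. Summary

For each fixed depth, we have determined the precision that power networks need for polynomials, up to constant factors and an additive $\mathcal O(\log s)$. With $B$ bits, $C\log s\le B\le s$, the first layer reaches degree about $B$, and each further layer multiplies the degree by about $\sqrt{Bs}$. The same quantity governs the approximation of smooth functions in any fixed dimension. The ill-conditioning observed in [4] for large $s$ is therefore shared by every construction of that depth which pairs its units. It is not inherent in RePU networks, which realize all univariate polynomials of degree above $s$ exactly, at minimal depth and logarithmic precision.

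The results have some limits. The lower bounds concern worst-case relative perturbations, not one particular rounding rule. The networks of Theorem 2 are in general only approximate, and we have not optimized the dependence of $C_L$ on $L$. The networks of Theorem 3 have polynomial size, and we do not know whether $\mathcal O(n)$ nodes are enough.

## Appendix

*Proof of Lemma 9.* Put $D=s^{\ell-1}$ and $\Lambda=4D^2/\Delta$. By Markov's inequality, $|z_i^{(k)}|\le\Lambda^k$ on each polynomial piece for $k\ge1$. Divide $J$ into $R=\lceil10s^3\Lambda|J|\rceil$ equal parts of length $\tau$, with endpoints $t_0<\dots<t_R$. Then $3\tau<\Delta$, and $R,\,1/\tau\le s^{\mathcal O(L)}$. Fix one of the functions $z=z_i$.

1) *Local networks.* For $1\le j\le R-2$, the interval $J_j=[t_{j-1},t_{j+2}]$ has at most one knot of $z$ in its interior. Let $\xi$ be that knot, or the midpoint if there is none. Put $v=2\Lambda(x-\xi)$. On $J_j$ we have $|v|\le s^{-3}$ and
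$$z=\sum_{k\le D}\alpha_kv^k+\alpha'\sigma_s(v),\qquad\sum_k|\alpha_k|+|\alpha'|\le4,$$
where $\alpha'=0$ unless $\ell=2$. By (2.11),
$$v^{as+i}=\sum_\nu c_{i\nu}\big(v^a+\gamma_\nu v^{a+1}\big)^s,\qquad0\le i\le s .$$
So one layer produces all powers up to $v^{s^{k+1}}$ from those up to $v^{s^k}$.

With (1.1), we obtain a $\sigma_s$ network $\hat z_j$ with $\ell-1$ hidden layers and $s^{\mathcal O(L)}$ nodes that equals $z$ on $J_j$. Its rows have $\ell^1$ norm $s^{\mathcal O(L)}$ in the first affine map and $s^{\mathcal O(1)}$ in the others. On $J_j$ its pre-activations have modulus at most $1+1/s$. By Lemma 1, a perturbation changes $\hat z_j$ by $s^{\mathcal O(L)}u$ on $J_j\cap I$.

Let $2\le W\le s^{\mathcal O(L)}$ bound the row norms of all perturbations of all these networks, for all $i$ and $j$. On the whole of $I$, every perturbed output is bounded by
$$W^{1+s+\dots+s^{\ell-1}}\le W^{2D}.\tag{A.1}$$

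2) *Switches.* Put $N=4W^2/\tau$ and
$$\psi_j=\sigma_D\big(N(x-t_j)\big),\qquad\varphi_j=\sigma_D\big(N(t_j-x)\big).$$
Each is a chain of $\ell-1$ units $\sigma_s$ joined by weights $1$. Let $u\le1/(4DN)$. A perturbation of $\psi_j$, including its outgoing weight, has the form
$$\vartheta\,\sigma_D\big(N(x-t_j)+\epsilon(x)\big),\qquad|\vartheta-1|\le2Du,\quad|\epsilon(x)|\le3Nu .$$
It is nonnegative, and for $x\ge t_j+\tau$ it is at least $\frac12(3W^2)^D>W^{2D}>3$.

The map $(\vartheta,y)\mapsto\min\{\vartheta\sigma_D(y),3\}$ is $\mathcal O(D)$-Lipschitz for $\frac12\le\vartheta\le2$. So a perturbation changes $\min\{\psi_j,3\}$ by $s^{\mathcal O(L)}u$. The same statements hold for $\varphi_j$, with $x\le t_j-\tau$ in place of $x\ge t_j+\tau$.

3) *The last layer.* Define the network with $\ell$ hidden layers
$$G_j=\sigma_s(\hat z_j-\varphi_j-\psi_{j+1})-\sigma_s(\hat z_j-\varphi_j-\psi_j).$$
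By (A.1) and step 2, both units vanish on $I\setminus J_j$ in every perturbation.

On $J_j\cap I$, the perturbed $\hat z_j$ is at most $1+2/s<3$ when $u\le s^{-\mathcal O(L)}$. So each switch may be replaced by its minimum with $3$ without changing the output. Since $\sigma_s$ is bounded by $8$ and is $8s$-Lipschitz on $(-\infty,1+2/s]$, the function $G_j$ is $\ell$-stable.

4) *Telescoping.* On $J\cap I$ we have
$$G_j=\sigma_s(z-\psi_{j+1})-\sigma_s(z-\psi_j).$$
Indeed, both sides vanish for $x\le t_j$ and for $x\ge t_{j+2}$. In between, $\varphi_j=0$ and $\hat z_j=z$. Therefore $\sum_jG_j$ equals $\sigma_s(z-\psi_{R-1})-\sigma_s(z-\psi_1)$ on $J\cap I$, and it vanishes on $I\setminus J$.

The switches do not depend on $i$. Summing over $i$ gives an $\ell$-stable function that vanishes on $I\setminus J$ and equals
$$\sum_ic_i\sigma_s(z_i-\psi_{R-1})-\sum_ic_i\sigma_s(z_i-\psi_1)$$
on $J\cap I$. The second sum is zero for $x\le t_2$ by (2.13), and for $x\ge t_2$ because $\psi_1>3$ there. The first sum equals $\sum_ic_i\sigma_s(z_i)$ for $x\le t_{R-1}$, where $\psi_{R-1}=0$. For $x\ge t_{R-1}$, both it and $\sum_ic_i\sigma_s(z_i)$ are zero by (2.13). This proves the lemma. ∎
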